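# Error-Resilient Deep Neural Networks Have Capacity Exponential in the Cube Root of Depth, Even at Zero Margin Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhou bound the generalization gap of a deep ReLU network through its margin ratio and a polynomial in its depth and error-resilience parameters. In this paper, we determine the depth dependence that such a bound must have. Let $\varepsilon$ be the inverse interlayer smoothness, required against every small perturbation of one layer, and let the other resilience parameters be polynomial in the depth $d$. Up to polynomial factors, the capacity of these networks is $(1+\varepsilon)^{\Theta(d^{1/3})}$. The lower bound is an explicit self-correcting network that memorizes arbitrary labels with all margins equal. It shows that the published bound fails as stated, and that no other dependence on the margin ratio can repair it. The matching upper bound holds for the uncompressed network and does not depend on the width. Consequently, a polynomial bound exists exactly when the interlayer smoothness is $\Omega(d^{1/3}/\ln d)$, whereas earlier proofs asked for $3d$.

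## 1 Introduction

Deep neural networks generalize with far fewer examples than parameters. Margin theory explains this by replacing the parameter count with a product of weight norms [BFT17, NBS18, GRS18], but that product typically grows exponentially with depth. Arora et al. [AGNZ18] observed that trained networks attenuate noise injected into a hidden layer. They described this by several error-resilience parameters, and proved a polynomial bound for a compressed version of the network.

Lyu, Wang and Zhou [LWZ22] combined this approach with the margin distribution theory of boosting [GZ13]. Their bound concerns the trained network itself, and its resilience parameters are measured on validation data. Its leading factor is governed by the *margin ratio* $\lambda$, the standard deviation of the margin divided by its mean.

This suggests a most favorable case. Suppose that all training margins are equal, and that the network is resilient at every point of the distribution, against every small perturbation of any one layer. How many labels can it still memorize? We answer this question with matching bounds.

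***Lower bound.*** We construct such networks that memorize $(1+\varepsilon)^{\Omega(d^{1/3})}$ arbitrary labels. The labels are stored in very small weights and amplified by three nested loops, which correct a perturbation wherever it occurs. This gives a counterexample to the main theorem of [LWZ22].

***PAC guarantee.*** We prove that three loops are unavoidable. Resilient networks of any width generalize from $(1+\varepsilon)^{O(d^{1/3})}$ examples, up to polynomial factors. The proof compares two nearby networks and uses the resilience of both.

Section 2 discusses related work and Section 3 fixes notation. Section 4 states the assumptions and results, Section 5 contains the proofs, and Section 6 concludes.

## 2 Related work

The closest works are [LWZ22] and [AGNZ18]. Both propagate errors one layer at a time, and both proofs use interlayer smoothness of at least $3d$.

Later bounds for the uncompressed network avoid exponential depth dependence in other ways. Nagarajan and Kolter [NK19] pay for the inverse of the smallest pre-activation. Suzuki, Abe and Nishimura [SAN20] assume Lipschitz continuity between layers. Wei and Ma [WM20] use a margin against simultaneous perturbations of all layers, and stress that their analysis needs simultaneity. Our results quantify what is lost when only one layer is perturbed at a time.

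Among width-free bounds, Golowich, Rakhlin and Shamir [GRS18] pay for a product of Frobenius norms, and Shamir [Sha26] for a product of operator norms. Lower bounds are known for norm-constrained networks [BFT17, GRS18] and for boosting [GKL+19], and tight margin bounds are known for halfspaces [LS25]. These do not address resilient deep networks.

We borrow several ideas. Lemma 5.2 is the telescoping argument of [AGNZ18], applied to blocks of layers. Our cover uses Maurey–Barron sampling [Bar93] and the perceptron argument of Zhang [Zha02]. Hierarchical error correction is a classical idea in reliable computation [vN56, Gác86], although we use no construction from that literature.

## 3 Notations

A $d$-layer network $f$ with $k$ outputs computes
$$x^0=x,\qquad x^1=W_1x,\qquad x^i=W_i\phi(x^{i-1}),\qquad f(x)=x^d,$$
where $\phi$ is the ReLU. Its width is $\rho$, and its margin is $\gamma(x,y)=x^d_y-\max_{y'\ne y}x^d_{y'}$. For $k=2$ we call the labels $\pm1$.

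The risk is $L_0(f)=\Pr_{\mathcal D}[\gamma\le0]$. On a training set of $m$ independent examples, $\widehat L_0$ is the empirical risk, and $\widehat L_{r,\theta}$ is the fraction of margins outside $(r-\theta,r+\theta]$. Here $r>\theta>0$ and $\lambda=\theta/r$.

Let $M^{i,j}$ be the map from the pre-activations of layer $i$ to those of layer $j$, and let $F_j=M^{j-1,j}$. Let $D_i$ be the diagonal $0/1$ matrix marking the positive entries of $x^i$. The Jacobian and the linearization error are
$$J^{i,j}=W_jD_{j-1}\cdots W_{i+1}D_i,\qquad \mathcal E^{i,j}(\eta)=M^{i,j}(x^i+\eta)-J^{i,j}(x^i+\eta).$$
We have $J^{i,j}x^i=x^j$, and we set $J^{j,j}=I$ and $\mathcal E^{j,j}=0$. Unmarked norms are Euclidean or spectral. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## 4 Depth rather than margin ratio

Subsection 4.1 gives the assumptions, Subsection 4.2 recalls the earlier bounds, and Subsection 4.3 states our results.

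### 4.1 Error-resilience assumptions

**Definition 4.1.** Let $K\ge2$ and $\varepsilon>0$. A network is *$(K,\varepsilon)$-resilient* at $(x,y)$ if $x^0,\dots,x^d$ are nonzero and the following hold.

- **(A1) Layer cushion and activation contraction.** $\|W_i\|_F\|x^{i-1}\|\le K\|x^i\|$ for $1\le i\le d$.
- **(A2) Interlayer cushion.** $\|J^{i,j}\|\,\|x^i\|\le K\|x^j\|$ for $1\le i<j\le d$.
- **(A3) Interlayer smoothness.** $\|\mathcal E^{i,j}(\eta)\|\le\varepsilon\|\eta\|\,\|x^j\|/\|x^i\|$ for $1\le i<j\le d$ and all $\|\eta\|\le\|x^i\|/K$.
- **(A4) Margin contraction.** $\|x^d\|\le K|\gamma(x,y)|$.

In the notation of [AGNZ18, LWZ22], $K$ plays the role of $c/\mu_i$, $1/\mu_{i,j}$ and $\alpha$, and $\varepsilon=1/\rho_\delta$. Those papers use the Frobenius norm in (A2), and [LWZ22] writes $\|\phi(x^{i-1})\|$ for $\|x^i\|$ there. Our example satisfies these variants too.

The smoothness assumption of [LWZ22] does not specify the law of $\eta$. We require it for every small $\eta$, which is the hardest reading for a lower bound.

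### 4.2 Existing results

The main theorem of [LWZ22] states that, with probability $1-\delta$, every network satisfies
$$L_0(f)\le\widehat L_{r,\theta}(f)+O\left(\sqrt{\frac{\left(\frac{1+\lambda}{1-\lambda}\right)^2\sum_{i=1}^d\frac{d\alpha^2c^2}{\mu_i^2\mu_{i\to}^2}+\ln\frac{6m}\delta}{m}}\right),\tag{1}$$
where $\mu_{i\to}=\min\{\rho^{-1/2},\min_j\mu_{i,j}\}$. The statement places no condition on the size of $\rho_\delta$.

Under Definition 4.1, the earlier arguments are exponential in $d$. Condition (A1) bounds the normalized product of norms by $K^d$. The layer-by-layer induction of [AGNZ18] lets errors grow by $(1+\varepsilon)^{O(d)}$.

### 4.3 Main results

We begin with the idea of the example. A table of labels stored in tiny weights hardly affects the resilience parameters, but its output is tiny too. Multiplying that output by $1+\varepsilon$ a total of $L$ times would also amplify perturbations. We therefore check each increment against the table. The check is itself an amplifier with $L$ increments, and these must be checked as well. The third amplifier needs no check, because its output is capped by a quantity that vanishes in the unperturbed network. The total depth is about $L^3$.

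**Theorem 4.2 (Lower bound).** *Let $n\ge2$, $\varepsilon\ge2^{-n}$ and $d\ge C(1+n/\ln(1+\varepsilon))^3$. There is a set $X\subset\mathbb R^{2n+1}$ of $4^n$ points with the following property. For every binary labeling of $X$, some $d$-layer network with hidden widths in $[2^n,C2^n]$ satisfies the following at every point of $X$.*

*(a) The margin is exactly $1$, and no pre-activation is zero.*

*(b) $1/C\le\|\phi(x^i)\|\le\|x^i\|\le C$ and $\|W_i\|_F\le Cn(1+\varepsilon)$ for all $i$, and $\|J^{i,j}\|_F\le Cn(1+\varepsilon)$ for $i<j$.*

*(c) $\|\mathcal E^{i,j}(\eta)\|\le\varepsilon\|\eta\|_\infty\|x^j\|/\|x^i\|$ whenever $\|\eta\|_\infty\le1/(Cn^2)$.*

*In particular, the network is $(K,\varepsilon)$-resilient on $X$ with $K=O(n^2(1+\varepsilon))$.*

**Corollary 4.3.** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For large $n$ and $m=4^n/2$, there is a distribution for which every training set admits a network with these properties:*

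- *It satisfies (b) and (c) on the whole support.*
- *All its training margins equal $1$, and $L_0\ge1/2$.*
- *The square root in (1) is $O(n^42^{-n/2})$ for every validation set and every $\lambda\le0.9$.*

*Thus (1) fails for arbitrarily small $\lambda$. It also fails if $r$ and $\theta$ must be the population mean and standard deviation of the margin. Finally, it fails under the added hypothesis that $\rho_\delta\ge3d$ for isotropic Gaussian noise with $\mathbb E\|\eta\|^2\le\|x^i\|^2$.*

For the upper bound we compare pairs of networks. Three operations preserve resilience and the sign of the margin: multiplying a weight matrix by a positive number, adding unused units, and describing a hidden layer in another orthonormal basis.

Put
$$\ell=\lceil d^{1/3}\rceil,\qquad\Gamma=4\ell K^4(1+2\varepsilon)^{2\ell}.$$
Call $f$ and $\tilde f$ *close at $x$* if, after these operations, all weight matrices have Frobenius norm $1$ and
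$$\|F_1(x)-\tilde F_1(x)\|\le\Gamma^{-6}\|x\|,\qquad\|F_l(v)-\tilde F_l(v)\|\le\Gamma^{-6}\|v'\|\tag{2}$$
for all $l\ge2$, all $v'$, and $v\in\{F_{l-1}(v'),\tilde F_{l-1}(v')\}$.

**Lemma 4.4.** *If two networks are close at $x$ and both are $(K,\varepsilon)$-resilient at $(x,y)$, then their margins at $(x,y)$ have the same sign.*

**Lemma 4.5.** *Given $N$ inputs, the $d$-layer networks of all widths with nonzero weight matrices can be divided into at most $\exp(d(k\Gamma)^C\ln(2N))$ classes, so that any two networks in one class are close at all $N$ inputs.*

Let $\pi(f)$ be the probability that $f$ is not $(K,\varepsilon)$-resilient at a random example, and let $\widehat\pi(f)$ be the corresponding training fraction.

**Theorem 4.6 (Upper bound).** *Fix $d,k,K,\varepsilon$. For every distribution, with probability at least $1-\delta$, every $d$-layer network of any width satisfies*
$$L_0(f)\le\widehat L_0(f)+\widehat\pi(f)+\pi(f)+\sqrt{\frac{(kdK)^C(1+\varepsilon)^{Cd^{1/3}}\ln(2m)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

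As in [LWZ22], the term $\pi(f)$ is controlled by validation data. A network with $\pi(f)>\ln(1/\delta)/m'$ is resilient at all of $m'$ fresh examples with probability at most $\delta$. Since $\widehat L_0\le\widehat L_{r,\theta}$, the bound holds for every margin band, with no dependence on $\lambda$.

The two theorems match. Let $V(d,K,\varepsilon)$ be the largest size of a set on which every binary labeling is realized by a $d$-layer network that is $(K,\varepsilon)$-resilient on the whole set. By the usual no-free-lunch argument, any learner given at most $V/2$ uniform examples from such a set has expected error at least $1/4$ for some labeling.

**Corollary 4.7.** *If $d\ge C$ and $K\ge Cd(1+\varepsilon)^2$, then*
$$d^{-2}(1+\varepsilon)^{d^{1/3}/C}\ \le\ V(d,K,\varepsilon)\ \le\ (dK)^C(1+\varepsilon)^{Cd^{1/3}}.$$
*The lower bound holds even if all margins must equal $1$. In particular, for $K$ polynomial in $d$ in this range, the capacity is polynomial in $d$ if and only if $1/\varepsilon=\Omega(d^{1/3}/\ln d)$.*

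**Discussion.** The example does not contradict [AGNZ18], whose theorem concerns a compressed network and assumes $\rho_\delta\ge3d$ for the noise accumulated from earlier layers. Nor does it contradict the last display in the proof of [LWZ22], which has an extra factor $\rho$ that is absent from (1). With that factor, however, the complexity term is $\Omega(d^2\rho^2)$, which is no better than counting the hidden-layer weights.

Theorem 4.6 asks for resilience on the training set as well as the validation set, and for all small perturbations. We have not optimized its polynomial factors.

## 5 Proofs

Auxiliary symbols are local to each subsection.

### 5.1 Proof of Theorem 4.2

**Parameters.** Put $g=1+h=(1+\varepsilon)^{1/C_0}$, and let $L$ be the least integer with $g^L\ge2^{C_1n}$. The absolute constant $C_0$ is chosen at the end, and $C_1$ is large in terms of $C_0$. Define
$$\omega_j=\frac{g^j}{g^L-1},\qquad\beta=(32\omega_0)^{1/4}.$$
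Since $h\ge2^{-n}/(2C_0)$, we have
$$\omega_{j+1}=\omega_j+h\omega_j,\qquad h\sum_{j=0}^{L-1}\omega_j=1,\qquad1\le\omega_L\le2,\qquad\beta\le4^{-n}\min(h,1).\tag{3}$$

Write $[\xi]_b=\phi(\xi)-\phi(\xi-b)$. For $b\ge0$ this clips $\xi$ to $[0,b]$. For every real $b$,
$$|[\xi]_b|\le|b|,\qquad\min(b,0)\le[\xi]_b\le\phi(\xi).\tag{4}$$

Let $Q=\{1/n,2/n\}^n$ and $X=\{(1,p,q):p,q\in Q\}$. Let $Y_{pq}=1$ if the label $y$ of $(1,p,q)$ is $+1$, and $Y_{pq}=0$ otherwise. For $p'\in Q$, let $H_{p'}$ be the affine function that equals the Hamming distance to $p'$ on $Q$. Its linear coefficients are $\pm n$.

**The program.** We describe the network as a program with one step per hidden layer. Its registers are
$$o,\quad p,\quad q,\quad(\psi_{p'})_{p'\in Q},\quad\sigma,\quad z,\quad w,\quad a_s,\ u_s,\ v_s\quad(s=\pm1).$$
Initially $(o,p,q)=x$ and all other registers are zero. Constants in the formulas stand for multiples of $o=1$. All assignments in a step read the values left by the previous step.

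Every step performs the table lookup
$$\psi_{p'}\leftarrow\beta\,\phi\big(\beta(\tfrac12-H_{p'}(p))\big),$$
$$\sigma\leftarrow\beta\sum_{q'\in Q}\phi\Big(\beta\sum_{p'\in Q}Y_{p'q'}\psi_{p'}-\beta^3\big(\tfrac14+H_{q'}(q)\big)\Big)-\frac{\beta^4}8.$$
From step 2 on, this gives $\sigma=y\beta^4/8=4y\omega_0$. Step 3 sets $z\leftarrow\sigma/4$. Then $L$ stages follow.

- *Stage* $\tau=0,\dots,L-1$ has level $t=\omega_\tau$. Its opening step sets $a_{\pm1}\leftarrow0$. Then come $L$ rounds, and its closing step sets $z\leftarrow z+w+a_{+1}-a_{-1}$. Every step of the stage also performs
$$w\leftarrow h\big([2z+t]_{2t}-t\big).$$
- *Round* $\kappa=0,\dots,L-1$ has an opening step $v_{\pm1}\leftarrow0$, then $L$ inner steps, then a closing step $a_s\leftarrow a_s+v_s$ for both $s$. Every step of the round also performs
$$u_s\leftarrow h\,[a_s+s\sigma]_{\omega_\kappa(ht-sw)}.$$
- *Inner step* $\iota=0,\dots,L-1$ performs
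$$v_s\leftarrow v_s+h\,[v_s+s\sigma]_{\omega_\iota u_s}.$$
We call the second summand an *increment* of $v_s$.

When $w$ or $u_s$ is not assigned, it is set to zero. Every other unassigned register is copied. There are at most $8L^3\le d-1$ steps so far, and we append idle steps to reach $d-1$. The output is $x^d=(z,-z)/(2\omega_L)$.

**The network.** Each ReLU written above, including the two in each bracket, is one unit, called a *switch*. The other units are *wires*. Each coordinate of $(o,p,q)$ is carried by one wire. The linear part $\xi$ of an update or copy of $z$, $a_s$ or $v_s$ is carried by two wires, through the identity
$$\xi=\phi(\xi+3)-\phi(-\xi-3)-3.$$
Setting a register to zero uses no unit.

Step $l$ thus maps the registers to the pre-activations $x^l$ by a matrix $A_l$, and maps $\phi(x^l)$ to the new registers by a matrix $B_l$. Let $A_d$ be the output map. The weights are $W_l=A_lB_{l-1}$, where $B_0$ embeds the input. Each hidden layer has $2^{n+1}+2n+O(1)$ units.

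By (3), the absolute entries of $A_l$ sum to at most $Cn$, and those outside the columns of $o,p,q$ sum to at most $C$. The absolute entries of each row of $B_l$ sum to at most $Cg$. Hence $\|W_l\|_F\le Cng$.

Call a step *sound* if no perturbation is added at its layer and the value of $\sigma$ that it reads satisfies $y\sigma\ge2\omega_0$.

**Lemma 5.1.** *Suppose that $o=1$.*

*(i) If all steps of a round are sound, and no perturbation is added at the preceding step, then all increments of $v_{-y}$ in that round vanish.*

*(ii) If all steps of a stage are sound, the stage adds exactly $yht$ to $z$, whatever the initial values of $z,w,a_s,u_s,v_s$.*

*Proof.* (i) Every value of $w$ read in the round has $|w|\le ht$, so $u_{-y}\ge0$. The round starts from $v_{-y}=0$, and $-y\sigma<0$. So every increment is zero.

(ii) By (i), $a_{-y}$ stays zero. The registers $z$ and $w$ are constant between the opening and closing steps. Put $b=ht-yw$, so that $0\le b\le2ht\le2$.

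We claim that round $\kappa$ starts with $a_y=(\omega_\kappa-\omega_0)b$. This holds for $\kappa=0$. If it holds for $\kappa$, then $a_y+y\sigma\ge\omega_\kappa b$, so $u_y=h\omega_\kappa b\le2$ throughout the round.

In the same way, if inner step $\iota$ starts with $v_y=(\omega_\iota-\omega_0)u_y$, its bracket saturates and its increment is $h\omega_\iota u_y$. By induction and (3), the inner steps end with $v_y=u_y$. This proves the claim for $\kappa+1$.

After the last round $a_y=b$, and the stage adds $w+yb=yht$ to $z$. ∎

**The unperturbed run.** During stage $\tau$ we have $z=yt$, $w=yht$ and $a_s=u_s=v_s=0$. At the end $z=y\omega_L$, so the margin is $1$.

No pre-activation vanishes:

- For wires and lookup switches, this is immediate from the formulas.
- The switches of $w$ receive $2yt\pm t$.
- The switches of $u_y$ and $v_y$ receive $4\omega_0$.
- The switches of $u_{-y}$ and $v_{-y}$ receive at most $-4\omega_0$.

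The address wires have total norm $O(1)$, each lookup pre-activation has size at most $\beta(n+1)$, and there are $O(1)$ other units, all bounded. As $o=1$, we obtain (a) and the bounds on $\|x^i\|$ and $\|\phi(x^i)\|$ in (b).

**The perturbed run.** Add $\eta$ to a hidden layer $x^i$. For now assume that its $o$-coordinate is zero and that $e:=\|\eta\|_\infty\le1/(32n^2)$.

We compare the perturbed run with the *linear run*, in which the wires receive the same perturbation but every switch outputs its unperturbed value. No wire changes sign at layer $i$, and later wires transmit their values exactly. So the linear run deviates from the unperturbed run by a linear function of $\eta$.

In the linear run, a deviation of $v_s$ is added to $a_s$ at most once before it is erased. Likewise, a deviation of $a_s$ is added to $z$ at most once. Hence $a_s$ deviates by at most $2e$, and every register by at most $5e$.

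The *excess* of a register is the absolute difference between its values in the perturbed and linear runs. It is zero for $o,p,q$. We show in four steps that every excess is at most $Chg^3e$.

*Step 1: the lookup.* Each value $H_{p'}(p)$ or $H_{q'}(q)$ changes by at most $n^2e\le1/32$. By (3), from step $i$ on, each $\psi_{p'}$ deviates by at most $\beta e$, and each switch of $\sigma$ by at most $e$. So $\sigma$ deviates by at most $2^n\beta e\le\min(h,1)e$.

From step $i+1$ on, only the $\psi_{p'}$ of the original row is nonzero, and it lies within $\beta^2/32$ of $\beta^2/2$. From step $i+2$ on, there are two cases. If $y=-1$, all switches of $\sigma$ are off. If $y=1$, one of them outputs at least $3\beta^3/16$. In both cases $y\sigma\ge\beta^4/16=2\omega_0$.

Thus every step from $i+3$ on is sound. Call a round or stage *damaged* if it contains one of the steps $i,i+1,i+2$. At most two rounds and at most two stages are damaged, and Lemma 5.1 applies to all later ones.

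*Step 2: the sign $s=y$.* Fix a stage. Let $E$ be the excess of $z$ at its start, and put $Z=5e+E$. Until the closing step, $z$ deviates from $yt$ by at most $Z$. Therefore
$$|w-yht|\le2hZ.$$
This includes step $i$, where the two switches of $w$ contribute at most $2he$.

Let $I_s$ be the sum of the absolute increments of $v_s$ in the stage. All increments vanish in the linear run. So at any time, the excesses of $a_s$ and $v_s$ are bounded by the value of $I_s$ for the current or the previous stage.

By (4), $|u_y|\le h\omega_\kappa\cdot2hZ$ in round $\kappa$, except at step $i$, where $|u_y|\le2he$. By (3) and (4), the absolute increments in a round sum to at most the largest $|u_y|$ in that round, plus $2he$ if the round contains step $i$. Summing over the rounds gives
$$|u_y|\le2hZ,\qquad I_y\le2hZ+4he\le6hZ.$$

*Step 3: the sign $s=-y$.* Throughout the stage, $s\sigma\le e$ and $ht-sw\ge-2he$. So (4) gives $|u_s|\le h|a_s|+2he$, which also holds at step $i$.

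By Lemma 5.1(i), only damaged rounds have nonzero increments. In such a round the absolute increments sum to at most $h\max|a_s|+4he$, where the maximum is over the values read in that round. These values are at most $2e$ plus the earlier absolute increments in the stage.

The first damaged round therefore contributes at most $6he$, and the second at most $h(2e+6he)+4he=6hge$. Hence
$$I_{-y}\le12hge,\qquad|u_{-y}|\le16hg^2e.$$

*Step 4: the register $z$.* Its excess before the first stage is at most $he$, by Step 1. By Lemma 5.1(ii), an undamaged stage adds $yht$ in both runs, so it leaves $E$ unchanged. A damaged stage replaces $E$ by at most
$$E+2hZ+I_y+I_{-y}\le8gE+52hge.$$
This happens at most twice. So $E\le Chg^2e$ and $Z\le Cg^3e$ in every stage, and Steps 1–3 bound every excess by $Chg^3e$.

**Completing the proof.** The bounds on the entries of $A_j$ now give a linear map $\Lambda$ with
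$$\|\Lambda\eta\|\le Cne,\qquad\|M^{i,j}(x^i+\eta)-x^j-\Lambda\eta\|\le Chg^3e.$$
By (a), $M^{i,j}$ is linear near $x^i$. Applying the last inequality to small multiples of $\eta$ gives $\|J^{i,j}\eta-\Lambda\eta\|\le Chg^3e$. Therefore
$$\|\mathcal E^{i,j}(\eta)\|\le Chg^3\|\eta\|_\infty,\qquad\|J^{i,j}\eta\|\le C(n+hg^3)\|\eta\|_\infty.\tag{5}$$

Now let $\eta$ have an arbitrary $o$-coordinate $\eta_o$, with $\|\eta\|_\infty\le1/(Cn^2)$. Write $x^i+\eta=(1+\eta_o)(x^i+\eta')$. Then $\eta'_o=0$ and $\|\eta'\|_\infty\le C\|\eta\|_\infty$. By homogeneity,
$$\mathcal E^{i,j}(\eta)=(1+\eta_o)\mathcal E^{i,j}(\eta'),\qquad J^{i,j}\eta=\eta_ox^j+(1+\eta_o)J^{i,j}\eta'.$$
So (5) holds for these $\eta$ too.

The constants in (5), and in the bounds on $\|x^i\|$, depend only on (3) and not on $C_0$. Since
$$\varepsilon=g^{C_0}-1\ge(C_0-3)hg^3,$$
a large $C_0$ gives (c). Averaging the square of the second inequality in (5) over sign vectors gives the Frobenius bound in (b). ∎

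### 5.2 Proof of Lemma 4.4

We first prove three lemmas about one network that is resilient at $(x,y)$. For a vector $v$ in layer $j$, write $|v|=\|v\|/\|x^j\|$. By (A2) and (A3),
$$|M^{i,j}(v)-x^j|\le(K+\varepsilon)|v-x^i|\le\Gamma|v-x^i|\qquad\text{if }|v-x^i|\le1/K.\tag{6}$$
In Lemmas 5.2–5.4 we rescale so that every $\|x^j\|=1$. Then $\|W_j\|\le K$ and $\|J^{i,j}\|\le K$.

**Lemma 5.2.** *Let $1\le i_0<\dots<i_s\le d$, $s\le\ell$ and $\zeta\le\Gamma^{-2}$. Suppose that $|v_0-x^{i_0}|\le\zeta$, and that $|v_t-M^{i_{t-1},i_t}(v_{t-1})|\le\zeta$ for $1\le t\le s$. Then $|v_s-x^{i_s}|\le\Gamma\zeta/2$.*

*Proof.* Put $e_t=|v_t-x^{i_t}|$ and $A=2\ell(K+\varepsilon)\zeta$. We prove by induction that $e_s\le A(1+2\varepsilon)^s$, which is at most $\Gamma\zeta/2$.

Let $\bar v_0=x^{i_0}$ and $\bar v_t=M^{i_{t-1},i_t}(v_{t-1})$. Then
$$v_s-x^{i_s}=(v_s-\bar v_s)+\sum_{t<s}\big(M^{i_t,i_s}(v_t)-M^{i_t,i_s}(\bar v_t)\big).$$
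For $t<s$, both $v_t$ and $\bar v_t$ lie within $e_t+\zeta\le1/K$ of $x^{i_t}$. By (A2) and (A3), the $t$-th summand has norm at most $K\zeta+\varepsilon(2e_t+\zeta)$. Hence $e_s\le A+2\varepsilon\sum_{t<s}e_t\le A(1+2\varepsilon)^s$. ∎

The next lemma shows that units near their kink have little influence on later layers. It is the reason why $K$ enters our bound only polynomially. Define
$$\nu_l(\eta)=\phi(x^l+\eta)-D_l(x^l+\eta),\qquad Q^{l,j}=J^{l+1,j}W_{l+1}.$$
The map $\nu_l$ is $1$-Lipschitz. Its $a$-th coordinate vanishes unless $|\eta_a|\ge|x^l_a|$.

**Lemma 5.3.** *Let $1\le l<j\le d$, and let $T$ be a set of units in layer $l$ such that the restriction $x^l_T$ has norm at most $K^{-4}$. Then $\|Q^{l,j}u\|\le4\varepsilon(1+\varepsilon)\|u\|$ for every $u$ supported on $T$.*

*Proof.* For any $\eta$, put $\eta'=W_{l+1}(\phi(x^l+\eta)-\phi(x^l))$. Expanding $M^{l,j}(x^l+\eta)=M^{l+1,j}(x^{l+1}+\eta')$ gives
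$$Q^{l,j}\nu_l(\eta)=\mathcal E^{l,j}(\eta)-\mathcal E^{l+1,j}(\eta').\tag{7}$$
First suppose that $u\ge0$ and $\|u\|=K^{-2}$.

If all units of $T$ are active, take $\eta=-x^l_T-u$. Then $\nu_l(\eta)=u$ and $\eta'=-W_{l+1}x^l_T$. By (7) and (A3),
$$\|Q^{l,j}u\|\le\varepsilon(K^{-2}+K^{-4}+K^{-3})\le2\varepsilon\|u\|.$$

If all units of $T$ are inactive, take $\eta=-x^l_T+u$. Then $\nu_l(\eta)=u$ and $\eta'=W_{l+1}u=\mathcal E^{l,l+1}(\eta)$. So $\|\eta'\|\le\min(1/K,\varepsilon\|\eta\|)$, and (7) gives
$$\|Q^{l,j}u\|\le\varepsilon(1+\varepsilon)\|\eta\|\le2\varepsilon(1+\varepsilon)\|u\|.$$

A general $u$ splits, by sign and by activity, into four vectors with disjoint supports. Their norms sum to at most $2\|u\|$, and the lemma follows by linearity. ∎

**Lemma 5.4.** *Let $1\le i<j\le\min(d,i+\ell)$ and $\zeta\le\Gamma^{-2}$. Suppose that $|v_i-x^i|\le\Gamma^{-2}$, and that $|v_l-F_l(v_{l-1})|\le\zeta$ for $i<l\le j$. Then $|v_j-M^{i,j}(v_i)|\le\Gamma\zeta$.*

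*Proof.* Put $\bar v_l=M^{i,l}(v_i)$ and $\Delta_l=v_l-\bar v_l$. We prove by induction that $\|\Delta_j\|\le\ell K\zeta(1+2\varepsilon)^{2(j-i)}$, which is at most $\Gamma\zeta$. Unrolling the layers gives
$$\Delta_j=\sum_{l=i+1}^jJ^{l,j}\big(v_l-F_l(v_{l-1})\big)+\sum_{l=i}^{j-1}Q^{l,j}\big(\nu_l(v_l-x^l)-\nu_l(\bar v_l-x^l)\big).$$
For $l<j$, (6) and the induction hypothesis give $\|\bar v_l-x^l\|\le1/\Gamma$ and $\|v_l-x^l\|\le2/\Gamma$. So the two values of $\nu_l$ are supported on a set $T$ with $\|x^l_T\|\le3/\Gamma\le K^{-4}$. By Lemma 5.3,
$$\|\Delta_j\|\le\ell K\zeta+4\varepsilon(1+\varepsilon)\sum_{l=i}^{j-1}\|\Delta_l\|.$$
Since $1+4\varepsilon(1+\varepsilon)=(1+2\varepsilon)^2$, the induction closes. ∎

**Proof of Lemma 4.4.** The statements of Lemmas 5.2 and 5.4 are unchanged by rescaling and by orthonormal changes of basis. We may therefore work in the coordinates of (2). Tildes refer to $\tilde f$.

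*Using the resilience of $f$.* Fix $i\ge1$, and run $f$ up to layer $i$ and $\tilde f$ afterwards. That is, let $v_l=x^l$ for $l\le i$, and $v_l=\tilde M^{i,l}(x^i)$ for $l>i$. We claim that
$$\|v_j-x^j\|\le\Gamma^{-3}\|x^j\|\qquad\text{for }j\le\min(d,i+\ell^2).\tag{8}$$
Suppose that this holds below $j$. For $i<l\le j$, (2) and (A1) give
$$\|v_l-F_l(v_{l-1})\|\le\Gamma^{-6}\|v_{l-2}\|\le2K^2\Gamma^{-6}\|x^l\|\le\Gamma^{-5}\|x^l\|.$$
Cut $[i,j]$ into at most $\ell$ blocks of length at most $\ell$. By Lemma 5.4, each block creates a relative error of at most $\Gamma^{-4}$. Lemma 5.2, applied to the endpoints of the blocks, gives (8) at $j$.

*Using the resilience of $\tilde f$.* Choose $1=i_0<\dots<i_s=d$ with $s\le\ell$ and gaps at most $\ell^2$. We claim that
$$\|x^{i_t}-\tilde x^{i_t}\|\le2\Gamma^{-2}\|\tilde x^{i_t}\|\qquad\text{for all }t.\tag{9}$$
For $t=0$, (2) and (A1) give the stronger bound $K\Gamma^{-6}\|\tilde x^1\|$.

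Suppose that (9) holds below $t$, and put $v=\tilde M^{i_{t-1},i_t}(x^{i_{t-1}})$. Inequality (6) for $\tilde f$ gives $\|v\|\le2\|\tilde x^{i_t}\|$. By (8), $\|x^{i_t}\|\le2\|v\|$, and hence
$$\|x^{i_t}-v\|\le4\Gamma^{-3}\|\tilde x^{i_t}\|.$$
The same bound holds at all earlier indices. Lemma 5.2 for $\tilde f$, applied to $x^{i_0},\dots,x^{i_t}$ with $\zeta=4\Gamma^{-3}$, gives (9) at $t$.

By (9), the two margins differ by at most $4\Gamma^{-2}\|\tilde x^d\|$. By (A4), this is less than $|\tilde\gamma(x,y)|$. ∎

### 5.3 Proof of Lemma 4.5

We may assume that the inputs are unit vectors and that every $\|W_l\|_F=1$. Put
$$\xi=\Gamma^{-6}/5,\qquad R=\max(k,\lceil\xi^{-2}\rceil),\qquad\zeta=\xi/(2\sqrt R).$$
Pad every hidden layer to width at least $R$. Describe hidden layer $l$ in the basis of left singular vectors of $W_l$, ordered by decreasing singular value. Let $P$ be the projection on the first $R$ coordinates, and let $P=I$ in the output layer.

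Each $F_l$ is $1$-Lipschitz and positively homogeneous. The $(R+1)$-st singular value of $W_l$ is at most $R^{-1/2}$, so
$$\|(I-P)F_l(v)\|\le\xi\|v\|.\tag{10}$$
We encode each coordinate of $PF_l$ to accuracy $\zeta$.

*The first layer.* A coordinate of $PF_1$ is $\langle w,\cdot\rangle$ with $\|w\|\le1$. Start from $\bar w=0$. While some input $x$ has $|\langle w-\bar w,x\rangle|>\zeta$, add $\pm\zeta x$ to $\bar w$, with the sign of this inner product.

Each update lowers $\|w-\bar w\|^2$ by at least $\zeta^2$. So there are at most $(2N+1)^{1/\zeta^2}$ possible final vectors. The final vector is the code of this coordinate.

*The later layers.* On the range of $P$, which we identify with $\mathbb R^R$, a coordinate of $PF_l$ has the form $\sum_qc_q\phi(\langle b_q,\cdot\rangle)$. Here $\sum_qc_q^2\le1$ and $\sum_q\|b_q\|^2=R$, so $\sum_q|c_q|\,\|b_q\|\le\sqrt R$. This function therefore equals $\sqrt R\,\mathbb E[s\,\phi(\langle b,\cdot\rangle)]$ for some random pair consisting of a sign $s$ and a vector $b$ in the unit ball.

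Replace the expectation by an average of $T$ independent draws. By symmetrization and the contraction inequality, the expected uniform error on the unit ball is at most $4\sqrt{R/T}$. For $T=\lceil64R/\zeta^2\rceil$, some outcome has error at most $\zeta/2$.

Round each drawn vector to a fixed $\zeta/(2\sqrt R)$-net of the unit ball, of size at most $(6\sqrt R/\zeta)^R$. The signs and the rounded vectors form the code. It has accuracy $\zeta$ on the unit ball and takes at most $\exp(R^C)$ values.

*The classes.* Group networks by the list of all their codes. There are at most $\exp(dR^C\ln(2N))$ classes, as required.

Take $f$ and $\tilde f$ in one class, and pad them to equal widths. Then
$$\|PF_l(v)-P\tilde F_l(v)\|\le2\zeta\sqrt R\,\|v\|=\xi\|v\|.$$
This holds at the given inputs for $l=1$, and on the range of $P$ for $l\ge2$. Together with (10), it gives the first inequality of (2).

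For the second inequality, let $v\in\{F_{l-1}(v'),\tilde F_{l-1}(v')\}$. Then $\|v\|\le\|v'\|$ and $\|v-Pv\|\le\xi\|v'\|$. By (10), $\|F_l(v)-PF_l(Pv)\|\le2\xi\|v'\|$, and the same holds for $\tilde F_l$. Hence $\|F_l(v)-\tilde F_l(v)\|\le5\xi\|v'\|=\Gamma^{-6}\|v'\|$. ∎

### 5.4 Proof of Theorem 4.6

A network with a zero weight matrix has $\pi(f)=1$ and can be ignored. For the other networks, define
$$\Phi=\sup_f\Big(\Pr_{\mathcal D}[f\text{ is resilient and wrong}]-\widehat{\Pr}[f\text{ is wrong or not resilient}]\Big),$$
where $\widehat{\Pr}$ is the training frequency. Then $L_0(f)\le\widehat L_0(f)+\widehat\pi(f)+\pi(f)+\Phi$.

Draw a ghost sample of size $m$, and apply Lemma 4.5 to the unordered collection of all $2m$ inputs. For each class, define $\chi\in\{0,1\}^{2m}$ by marking the examples at which some member of the class is resilient and wrong. By Lemma 4.4, every member $f$ satisfies
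$$\mathbf 1[f\text{ is resilient and wrong}]\le\chi\le\mathbf 1[f\text{ is wrong or not resilient}]$$
at each of the $2m$ examples.

So $\mathbb E\Phi$ is at most the expected maximum, over the classes, of the ghost average of $\chi$ minus its training average. Randomly swapping paired examples and applying Massart's finite class lemma [MRT18] gives
$$\mathbb E\Phi\le\sqrt{\frac{2d(k\Gamma)^C\ln(4m)}m}.$$
Changing one example changes $\Phi$ by at most $1/m$. McDiarmid's inequality and the definition of $\Gamma$ finish the proof. ∎

### 5.5 Proofs of the corollaries

**Proof of Corollary 4.3.** Let $\mathcal D$ be uniform on the set $X$ of Theorem 4.2, with any fixed labels, and take $d=O(n^3)$. Given a training set, apply the theorem to the labeling that is correct on the training points and wrong elsewhere. Then $L_0\ge1/2$, while $\widehat L_{1,\theta}=0$ for every $\theta\in(0,1)$.

Every validation point lies in $X$. So (a) and (b) give $\alpha,c=O(1)$, $\mu_i^{-2}=O(n^2)$ and $\mu_{i\to}^{-2}=O(2^n)$. The sum in (1) is $O(d^2n^22^n)=O(n^82^n)$, which proves the first assertion.

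For the second assertion, reverse the labels of only $4^n/8$ unseen points. The population margin then has mean $r=3/4$ and standard deviation $\theta=\sqrt7/4$. Thus $\lambda<0.9$ and $1\in(r-\theta,r+\theta]$. Again $\widehat L_{r,\theta}=0$, while $L_0=1/8$.

For the last assertion, recall that every hidden layer has $\Theta(2^n)$ units. With probability at least $1-2^{-n}$, the Gaussian noise in the statement satisfies
$$\|\eta\|_\infty\le C\sqrt{n2^{-n}}\,\min(1,\|\eta\|).$$
Then (c) applies at every point of $X$ and gives $\rho_\delta\ge\sqrt{2^n/n}/C$. For large $n$ this exceeds $3d$. ∎

**Proof of Corollary 4.7.** Consider a set of $N$ points as in the definition of $V$. By Lemma 4.4, networks that realize different labelings lie in different classes of Lemma 4.5. Hence $N\ln2\le d(2\Gamma)^C\ln(2N)$, which gives the upper bound.

For the lower bound, let $n=\lfloor d^{1/3}\ln(1+\varepsilon)/C_2\rfloor$ with $C_2$ a large constant.

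If $2^n\ge d$, then $n\ge2$ and $\varepsilon\ge d^{-1/3}\ge2^{-n}$. The depth condition of Theorem 4.2 holds, and $n^2(1+\varepsilon)\le d(1+\varepsilon)^2$. Increasing $K$ only weakens Definition 4.1, so
$$V\ge4^n\ge e^{-1}(1+\varepsilon)^{d^{1/3}/C_2}.$$

If $2^n<d$, then $(1+\varepsilon)^{d^{1/3}/C_2}\le e^{n+1}\le d^2$, and it suffices to show that $V\ge1$. A network that copies the input $1$ through one unit per layer and outputs $\pm(1,-1)/2$ does this. ∎

## 6 Conclusion

This paper shows that resilience to perturbations of one layer lowers the depth dependence of capacity to $(1+\varepsilon)^{\Theta(d^{1/3})}$, and no further. Equalizing the margins does not change this rate, so the margin ratio and the error-resilience parameters alone give a polynomial worst-case guarantee only when the smoothness is $\Omega(d^{1/3}/\ln d)$. Our example is built by hand, and it leaves open why minimizing the margin ratio helps networks trained by gradient descent. The optimal polynomial factors in Theorem 4.6 also remain open.
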